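# Optimal Sample and Comparison Complexity of Rank Regression with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees $N$ Gaussian feature vectors in $\mathbb R^d$ and $M$ noisy comparisons between random pairs of them. Each outcome depends on a difference of linear scores through an unknown monotone link. Kadıoğlu et al. estimate the rescaled parameter vector to accuracy $\epsilon$ with $N=\tilde O(d/\epsilon^2)$ and $M=\tilde O(d^2/\epsilon^4)$. We determine both complexities up to constant factors when the signal strength is bounded below. Their target requires $N=\Theta(d+1/\epsilon^2)$ and $M=\Theta(d/\epsilon^2)$. The direction of the parameter, which determines the ranking, requires only $N=\Theta(d+\sqrt{d/\epsilon})$, with the same $M$. One polynomial-time estimator attains both bounds without knowing the link, the signal strength or the feature covariance.

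## 1. Introduction

In rank regression, an expert is shown pairs of samples and reports, possibly incorrectly, which member of each pair ranks higher. The learner uses these reports to fit a score that orders samples by their features. There are two separate costs. In a medical study, for instance, a new sample means a new patient, whereas a new comparison needs only one more expert judgment.

Kadıoğlu, Tian, Dy, Erdoğmuş and Ioannidis [1] analyzed this problem for linear scores, Gaussian features and an unknown link. Their theorem asks for about $d/\epsilon^2$ samples and about $dN/\epsilon^2$ comparisons. They left open sharper bounds on $M$, lower bounds, and the trade-off between the two resources. The obstacle is that comparisons sharing a sample are dependent. Any error in modeling the link is repeated in all comparisons of that sample, so further comparisons do not average it out.

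Our contributions are as follows. We give a polynomial-time estimator whose error in direction is
$$
O\Big(\frac1\kappa\Big(\sqrt{\frac dM}+\frac d{N^2}\Big)\Big),
$$
where $\kappa$ is the signal strength. This holds once $N$ exceeds a constant multiple of $(d/\kappa)\log(2/\kappa)$, and it needs no smoothness of the link. We prove a lower bound that matches it in $N$, $M$, $d$ and $\kappa$. For the loss used in [1], the same estimator attains the optimal rate $\sqrt{d/M}+1/\sqrt N$. Table 1 lists the resulting complexities.

**Table 1.** Orders of $N$ and $M$ for accuracy $\epsilon$, with identity covariance. The vector $c_1\beta$ is the target of [1].

| Result | Target | Samples $N$ | Comparisons $M$ |
|---|---|---|---|
| [1], any link | $c_1\beta$ | $d\log^2N/\epsilon^2$ | $dN\log^3N/\epsilon^2$ |
| Here, any link | $c_1\beta$ | $1/\epsilon^2+(d/\epsilon)\log(2/\epsilon)$ | $d/\epsilon^2$ |
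| Here, $\kappa$ bounded below | $c_1\beta$ | $\Theta(d+1/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| Here, $\kappa$ bounded below | direction | $\Theta(d+\sqrt{d/\epsilon})$ | $\Theta(d/\epsilon^2)$ |

## 2. Related Work

*Rank aggregation* orders samples without using features. Shah et al. [4] give minimax bounds under the Bradley–Terry [2] and Thurstone [3] models. Shah and Wainwright [5] analyze ranking by win counts, which we also use.

For *rank regression with a known link*, Zhu et al. [6] bound the error of the Bradley–Terry maximum likelihood estimator by order $\sqrt{d/M}$ in the design seminorm. Ge et al. [7] extend this to other links under a curvature condition. Recent work on Bradley–Terry regression gives further error bounds [8] and thresholds for comparison graphs with shared items [9]. These analyses rest on a specified likelihood. Song et al. [10] study a semiparametric comparison model with item merits and a special regressor, which differs from ours.

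With *independent pairs*, our problem is a binary single-index model. Plan et al. [11] show that a linear estimator needs order $d/\epsilon^2$ observations. Hsu and Mazumdar [12] determine the dependence on the noise level for the logistic link, up to logarithms, and Long [13] proves a $d/\epsilon$ lower bound for noiseless labels. In these results every observation uses new samples. Cheng et al. [14] study repeated labels on independent samples and obtain asymptotic results, including for estimated links.

Closest to our work is [1], whose model we adopt and whose estimator is our first step. Our other steps also have precedents. The sorting loss in Step 2 is the perceptron loss over a permutahedron [17], and is related to Guttman's rank images [15] and Jaeckel's dispersion function [16]. Step 3 alternates between fitting the link and moving along the residual, as do the Isotron [18] and score estimators [19]. Our contribution is a combination and analysis of these tools that gives optimal rates for dependent comparisons. To our knowledge, these joint rates in $N$ and $M$ are new.

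## 3. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. The symbols $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Logarithms are natural. We often use the inequality, valid in every norm,
$$
\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}.\tag{1}
$$

**Generative Model.** Let $d\ge2$, and let $X_1,\dots,X_N$ be i.i.d. $\mathcal N(\mu,\Sigma)$, where $\Sigma$ has smallest eigenvalue $\lambda_d>0$. The pairs $(I_m,J_m)$, $m\le M$, are i.i.d. uniform on $[N]^2$ and independent of the features. Given the features and the pairs, the labels $Y_m\in\{-1,1\}$ are independent, with
$$
\Pr(Y_m=1\mid X,I,J)=f\big(\beta^\top(X_{I_m}-X_{J_m})\big).
$$
Here $\beta\neq0$. The link $f:\mathbb R\to[0,1]$ is non-decreasing and non-constant, with $f(-x)=1-f(x)$. All of $\mu,\Sigma,\beta,f$ are unknown. In [1], $f$ must also be continuously differentiable, with limits $0$ and $1$. Our upper bounds do not use these conditions, and our lower bounds hold under them.

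Define
$$
g(x)=2f(\|\beta\|_\Sigma\,x)-1,\qquad \kappa=\mathbb E_{t\sim\mathcal N(0,2)}[t\,g(t)],\qquad c_1=\kappa/\|\beta\|_\Sigma .
$$
The function $g$ is odd and non-decreasing, and $0<\kappa\le2/\sqrt\pi$. For smooth $f$, Stein's identity gives $c_1=4\,\mathbb Ef'(\beta^\top(X_1-X_2))$, the constant of [1]. We use two losses:
$$
\|w-c_1\beta\|_\Sigma\qquad\text{and}\qquad \rho(w)=\Big\|\frac w{\|w\|_\Sigma}-\frac\beta{\|\beta\|_\Sigma}\Big\|_\Sigma,
$$
with $\rho(0)=2$. The first, divided by $\sqrt{\lambda_d}$, bounds the Euclidean loss of [1].

**Parameter Estimation.** A *batch* is a set of samples together with all comparisons between distinct members of that set. For a comparison $(I,J,Y)$, put $D=X_I-X_J$. We write $\operatorname{avg}_{\mathcal B}$ for the average over the comparisons in a batch $\mathcal B$. Empty averages are zero.

Let $A$ be a large absolute constant, and set
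$$
K=\lceil3\log(N/d)\rceil,\qquad r_0=\frac1{A\sqrt K},\qquad n_k=\Big\lfloor\frac N{16}\max\{K^{-1},2^{k-K}\}\Big\rfloor .
$$
Fix disjoint batches: $\mathcal P$ and $\mathcal Q$ with $\lfloor N/4\rfloor$ samples each, and $\mathcal R_k$ and $\mathcal T_k$ with $n_k$ samples each, for $k\in[K]$. Together they use at most $7N/8$ samples.

*Step 1: linear estimate.* Let $\hat\Sigma$ be the unbiased sample covariance on $\mathcal P$, and put
$$
b_{\rm lin}=\hat\Sigma^{-1}\operatorname{avg}_{\mathcal P}(YD),\qquad \hat\kappa=\|b_{\rm lin}\|_{\hat\Sigma},\qquad w_{\rm lin}=b_{\rm lin}/\hat\kappa .
$$
Define a safeguard $\Pi$ as follows. If $x\ne0$ and $x/\|x\|_{\hat\Sigma}$ is within $\hat\Sigma$-distance $r_0$ of $w_{\rm lin}$, then $\Pi(x)=x/\|x\|_{\hat\Sigma}$. Otherwise $\Pi(x)=w_{\rm lin}$. If $\hat\kappa=0$, let $w_K=w_{\rm lin}$ be any $\hat\Sigma$-unit vector and go to Step 4.

*Step 2: linear program.* Let $X$ be the feature matrix of $\mathcal P$, with $n$ rows. Define net win counts and a sorting loss by
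$$
y_i=n\operatorname{avg}_{\mathcal P}\big(Y(\mathbb 1_{I=i}-\mathbb 1_{J=i})\big),\qquad L(v)=\max_{\pi}\sum_{i}(y_{\pi(i)}-y_i)v_i,
$$
where $\pi$ ranges over permutations. Compute
$$
w_{\rm LP}\in\arg\min\{L(Xw):\langle y,Xw\rangle=1\},\qquad w_0=\Pi(w_{\rm LP}).
$$
By duality for the assignment problem, this is a linear program with $O(n+d)$ variables and $O(n^2)$ constraints. If it is infeasible, set $w_{\rm LP}=0$.

*Step 3: residual updates.* For $k=1,\dots,K$, write $w=w_{k-1}$, and let $m_k$ be the number of comparisons in $\mathcal R_k$. Divide $\mathbb R$ into bins $[jh_k,(j+1)h_k)$, where
$$
h_k=\frac A{\hat\kappa}\Big(\frac1{n_k^2}+\frac1{m_k+1}\Big).
$$
Place each comparison of $\mathcal R_k$ in the bin containing $w^\top D$. Let $\psi(x)$ indicate that the bin of $x$ is nonempty, and let $\hat g(x)$ be the mean label in that bin. Set
$$
S=\operatorname{avg}_{\mathcal T_k}\Big(\psi(w^\top D)\big(Y-\hat g(w^\top D)\big)D\Big),\qquad
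w_k=\Pi\Big(w+\hat\kappa^{-1}(\hat\Sigma^{-1}-ww^\top)S\Big).
$$

*Step 4: scale.* Let $\hat\sigma^2$ be the unbiased sample variance of $w_K^\top X_i$ on $\mathcal Q$. Output
$$
\hat\beta=\max\big\{\operatorname{avg}_{\mathcal Q}(Yw_K^\top D)/\hat\sigma^2,\ 1/N\big\}\,w_K .
$$

Step 2 uses the fact that expected win counts are ordered like the true scores, whatever the link. This already gives the optimal rate when $N$ is proportional to $d$. Step 3 subtracts the part of each label that the current direction explains. The error shared by the comparisons of one sample then shrinks as the direction improves.

## 4. Technical Preliminary

We use four known results. The first controls sample covariances.

**Lemma 1** ([22, Corollary 5.35]). *With probability at least $1-2e^{-x^2/2}$, the singular values of an $n\times d$ standard Gaussian matrix, $n\ge d$, lie within $\sqrt d+x$ of $\sqrt n$.*

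The second controls all directions at once.

**Lemma 2** (VC inequality [23, Theorem 8.3.23]). *If $P_n$ is the empirical measure of $n$ i.i.d. points with law $P$ on $\mathbb R^d$, then $\mathbb E\sup_H|P_n(H)-P(H)|\lesssim\sqrt{d/n}$, where $H$ ranges over halfspaces.*

The third applies to counts of samples and comparisons.

**Lemma 3** (Binomial bounds). *If $B$ is binomial with mean at least $a>0$, then $\Pr(B\le a/2)\le e^{-a/8}$ and $\mathbb E[1/(B+1)]\le1/a$.*

The last is used for lower bounds.

**Lemma 4** (Fano's inequality [24]). *If $b$ is uniform on a finite set $\mathcal V$, every guess of $b$ from data $\mathcal D$ is wrong with probability at least $1-(I(b;\mathcal D)+\log2)/\log|\mathcal V|$.*

## 5. Main Results

We first state the guarantee for the estimator of Section 3.

**Theorem 1.** *There are absolute constants $A,C_0,C$ such that, for all $N\ge C_0d$ and $M\ge1$, the following holds with probability at least $0.9$.*

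*(a) If*
$$
\kappa\ge C_0\frac dN\log\frac Nd,\tag{2}
$$
*then*
$$
\rho(\hat\beta)\le\frac C\kappa\Big(\sqrt{\frac dM}+\frac d{N^2}\Big),\qquad
\|\hat\beta-c_1\beta\|_\Sigma\le C\Big(\sqrt{\frac dM}+\frac1{\sqrt N}\Big).
$$

*(b) Whether or not (2) holds,*
$$
\|\hat\beta-c_1\beta\|_\Sigma\le C\Big(\sqrt{\frac dM}+\frac1{\sqrt N}+\frac dN\log\frac Nd\Big).
$$

Condition (2) holds once $N\ge C(d/\kappa)\log(2/\kappa)$, so it does not depend on the desired accuracy. The next theorem shows that both rates in part (a) are optimal.

**Theorem 2.** *Fix $d,N\ge2$, $M\ge1$, $\kappa_0\in(0,1/2]$ and any estimator $\tilde\beta$. For each event below there is a model with $\kappa\ge\kappa_0$, satisfying all assumptions of [1], in which that event has probability at least $1/5$:*

*(a) $\rho(\tilde\beta)\ge c\min\{1,\kappa_0^{-1}\sqrt{d/M}\}$;*

*(b) $\rho(\tilde\beta)\ge c\min\{\kappa_0,\ d/(\kappa_0N^2)\}$;*

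*(c) $\|\tilde\beta-c_1\beta\|_\Sigma\ge c\min\{1,\sqrt{d/M}+1/\sqrt N\}$;*

*(d) both losses are at least $c$, provided $N\le d/2$.*

*This remains true if the estimator receives $N$ further unlabeled samples, as in [1].*

When $\kappa_0$ satisfies (2), the minimum in (b) equals $d/(\kappa_0N^2)$, so the two theorems match. For fixed $\kappa_0$ and small $\epsilon$, they give the last two rows of Table 1. A standard median argument gives any confidence level.

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$ and $\ell=\log(2/\delta)$. Each of the following can be attained in polynomial time with probability at least $1-\delta$.*

*(i) $\|\hat\beta-c_1\beta\|_\Sigma\le\epsilon$ for every link, if $N\ge C\ell\big(\epsilon^{-2}+\frac d\epsilon\log\frac2\epsilon\big)$ and $M\ge C\ell^2d/\epsilon^2$.*

*(ii) $\rho(\hat\beta)\le\epsilon$, if $N\ge C\ell\big(\frac d\kappa\log\frac2\kappa+\sqrt{d/(\kappa\epsilon)}\big)$ and $M\ge C\ell^2d/(\kappa\epsilon)^2$.*

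The proof is in Appendix F. Part (i) also covers the confidence levels of [1, Theorem 1]. At Euclidean accuracy $\epsilon/\sqrt{\lambda_d}$, that theorem has $\ell\lesssim\min\{d\log N,\ N\epsilon^2/(d\log N)\}$. Hence $\ell d/\epsilon^2\lesssim N$ and $\ell^2\lesssim N$, so its hypotheses imply those of (i) up to absolute constants.

## 6. Proof of Theorem 1

We show that Step 1 confines all iterates to a small neighborhood of the truth. Step 2 is then optimal up to a power of $N/d$, and each update in Step 3 reduces the excess by a constant factor.

The estimator is affine equivariant, apart from arbitrary tie-breaking that does not affect the proof. We therefore assume $\mu=0$ and $\Sigma=I$. Put $u=\beta/\|\beta\|$, so that $c_1\beta=\kappa u=\mathbb E[YD]$. Write $D_{ij}=X_i-X_j$ and $\Delta_{ij}=u^\top D_{ij}$.

We choose $A$ large first, and then $C_0$ large in terms of $A$. In this section and Appendices A–E, hidden constants depend on neither.

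Conditioned on the number of comparisons in every batch, the batches are independent. Within each batch, the pairs are then i.i.d. uniform among ordered distinct pairs. By Lemma 3, the count $m$ of a batch with $n$ samples satisfies
$$
\mathbb E\frac1{m+1}\le\frac{2N^2}{n^2M}.\tag{3}
$$

Our first lemma is the classical variance computation for incomplete U-statistics [20, 21].

**Lemma 5.** *Consider a batch with $n\ge4$ samples and $m\ge1$ comparisons. Let $F=F(D,Y)$ be vector-valued and square-integrable. Let $F_{ij}$ be its conditional mean given the features and $(I,J)=(i,j)$. Then*
$$
\mathbb E\|\operatorname{avg}F-\mathbb EF\|^2\le\frac{\mathbb E\|F\|^2}m+\frac{4\,\mathbb E\|F_{12}\|^2}{n^2}+\frac1n\sum_{ij\in\{13,31,23,32\}}\mathbb E\langle F_{12},F_{ij}\rangle .
$$

The second lets Gaussian averaging take the place of smoothness of the link.

**Lemma 6.** *Let $t,t'\sim\mathcal N(0,2)$ be jointly Gaussian with correlation in $[-1/2,1/2]$.*

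*(a) For every bounded measurable $G\ge0$,*
$$
\mathbb E[G(t)G(t')(1+|tt'|)]\lesssim\mathbb E[G(t)]\,\min\Big\{\sup G,\int G\Big\}.
$$

*(b) For $\gamma\in(0,1]$ and $R\ge0$, put $G_R(x)=g(\gamma(x+R))-g(\gamma(x-R))$. Under (2),*
$$
\int G_R\le4R,\qquad \mathbb EG_R(t)\lesssim\kappa R\,e^{KR^2/2}.
$$

Both are proved in Appendix A. They yield the following bound for Step 1, where $\eta_0=\sqrt{d/(\kappa N)}+\sqrt{d/(\kappa^2M)}$.

**Lemma 7.** *With probability at least $0.99$, $\|\hat\Sigma-I\|\lesssim\sqrt{d/N}$. Under (2), there is an event $\mathcal G$ of probability at least $0.98$, determined by $\mathcal P$, on which this bound holds and*
$$
\|\operatorname{avg}_{\mathcal P}(YD)-\kappa u\|\lesssim\kappa\eta_0,\qquad |\hat\kappa/\kappa-1|\lesssim\eta_0,\qquad \rho(w_{\rm lin})\lesssim\eta_0 .
$$

The proof is in Appendix B. Assume (2) until we treat Step 4. It gives $\kappa N\ge C_0dK/4$. On $\mathcal G$, the safeguard and (1) give $\rho(w_K)\lesssim r_0+\eta_0$. If $M\le C_0Kd/\kappa^2$, this is $\lesssim\sqrt{C_0d/(\kappa^2M)}$, which is the desired bound on $\rho$. We may therefore assume
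$$
M>C_0Kd/\kappa^2,\qquad\text{and hence}\qquad \eta_0\le3/\sqrt{C_0K}.\tag{4}
$$
In this regime, the safeguard never increases the error.

**Lemma 8.** *Under (2) and (4), on $\mathcal G$, every $x$ satisfies $\rho(\Pi(x))\le\min\{\rho(x),2r_0\}$.*

The proof is in Appendix C. We next bound the error of Step 2.

**Lemma 9.** *Under (2) and (4), there is an event $\mathcal G'\subseteq\mathcal G$ of probability at least $0.96$, determined by $\mathcal P$, on which*
$$
\rho(w_{\rm LP})\lesssim\kappa^{-4}\big(\sqrt{N/M}+1/N\big).
$$

The proof, in Appendix D, finds many disjoint pairs with nearby scores and separated win counts. Any wrong direction reverses a constant fraction of them. The last lemma treats one update of Step 3.

**Lemma 10.** *Assume (2) and (4). Condition on all batch counts and on all batches used before update $k$, and suppose $\mathcal G$ holds. Let $m_k,m_k'$ be the counts of $\mathcal R_k,\mathcal T_k$. Then*
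$$
\mathbb E\rho(w_k)^2\le\frac{\rho(w_{k-1})^2}{32}+\frac{CA^2}{\kappa^2}\Big(\frac d{m_k+1}+\frac d{m_k'+1}+\frac{d^2}{n_k^4}\Big).
$$

The proof is in Appendix E. We now combine the lemmas. Put
$$
a_k=\mathbb E[\rho(w_k)^2\mathbb 1_{\mathcal G'}],\qquad a_*=\kappa^{-2}(d/M+d^2/N^4).
$$
Since $1/\kappa\le N/d$, Lemmas 8 and 9 give $a_0\lesssim(N/d)^8a_*$. Since $n_k\ge N2^{k-K}/32$, Lemma 10 and (3) give
$$
a_k\le a_{k-1}/32+CA^2\,16^{K-k}a_* .
$$
As $32^K\ge(N/d)^8$, it follows that
$$
a_K\lesssim a_*+A^2a_*\sum_{k=1}^K2^{k-K}\lesssim A^2a_* .
$$
By Markov's inequality, $\rho(\hat\beta)=\rho(w_K)\lesssim A\sqrt{a_*}$ with probability at least $0.95$.

It remains to treat Step 4, for which we assume neither (2) nor (4). Let $v=w_K/\|w_K\|$. Given the batch counts, $v$ is independent of $\mathcal Q$. Lemma 5 and (3) give
$$
\mathbb E\big(\operatorname{avg}_{\mathcal Q}(Yv^\top D)-\kappa v^\top u\big)^2\lesssim1/M+1/N .
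$$
The sample variance of $v^\top X_i$ has mean $1$ and variance $O(1/N)$. With probability at least $0.99$, the ratio of these two statistics is therefore within $O(M^{-1/2}+N^{-1/2})$ of $\kappa v^\top u$.

We have $1-v^\top u\le\rho(w_K)$. On the covariance event of Lemma 7, $\|w_K\|\le2$, so truncation at $1/N$ adds at most $2/N$ to the error. Hence
$$
\|\hat\beta-\kappa u\|\lesssim\kappa\rho(w_K)+M^{-1/2}+N^{-1/2}.
$$
Under (2), this completes part (a), which implies (b). If (2) fails, part (b) follows from $\kappa\rho(w_K)\le2\kappa\le2C_0(d/N)\log(N/d)$. In each case the failure probabilities sum to less than $0.1$. ∎

## 7. Proof of Theorem 2

We use non-smooth links at first and smooth them at the end. Take $\mu=0$ and, except where stated, $\Sigma=I$. Unlabeled samples then carry no information.

For $r\le1$, a volume argument gives an $(r/16)$-separated set $\mathcal V$ of at least $16^{d-1}$ points in the ball of radius $r$ in $\mathbb R^{d-1}$. Draw $b$ uniformly from $\mathcal V$ and put $\beta=(1,b)$. The resulting directions are $cr$-separated. By Lemma 4, if
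$$
I(b;\mathcal D)\le(d-1)\log2,\tag{5}
$$
then $\rho(\tilde\beta)\gtrsim r$ with probability at least $1/2$.

**Part (a).** Let $2f(x)-1=\kappa_0\max\{-1,\min\{x,1\}\}$. Since $\|\beta\|\ge1$, Stein's identity gives $\kappa\ge2\kappa_0\Pr(|\mathcal N(0,2)|\le1)>\kappa_0$.

The KL divergence between random signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. Comparing every $b$ with $b=0$ gives $I(b;\mathcal D)\le\frac83M\kappa_0^2r^2$. So (5) holds for $r=c\min\{1,\kappa_0^{-1}\sqrt{d/M}\}$.

**Part (b).** Let $2f(x)-1=\operatorname{sign}(x)\mathbb 1_{|x|>T}$, where $e^{-T^2/4}=\kappa_0$. Then $\kappa\ge2\kappa_0/\sqrt\pi>\kappa_0$.

All labels can be simulated from the bits $B_{ij}=\mathbb 1\{\beta^\top D_{ij}>T\}$. Let $t_{ij}$ be the first coordinate of $D_{ij}$. Since the features are independent of $b$,
$$
I(b;\mathcal D)\le\sum_{i\ne j}H(B_{ij}\mid t_{ij}).
$$
Given $t_{ij}=t$, the bit differs from $\mathbb 1_{t>T}$ with probability at most $\exp(-(t-T)^2/(4r^2))$. The binary entropy of $p$ is at most $2\sqrt p$. Thus, for $r\le\kappa_0$,
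$$
H(B_{ij}\mid t_{ij})\le2\,\mathbb Ee^{-(t_{ij}-T)^2/(8r^2)}\lesssim r\,e^{-T^2/(4+8r^2)}\le r\kappa_0^{1-2r^2}\lesssim r\kappa_0 .
$$
So (5) holds for $r=c\min\{\kappa_0,d/(\kappa_0N^2)\}$.

**Part (c).** By (1),
$$
\|\tilde\beta-c_1\beta\|_\Sigma\ge\kappa\rho(\tilde\beta)/2.\tag{6}
$$
Part (a) with $\kappa_0=1/2$ therefore gives the term $\min\{1,\sqrt{d/M}\}$.

For the other term, take $2f-1=\operatorname{sign}$ and $\beta=(1,0,\dots,0)$. Compare $\Sigma=I$ with $\Sigma=\operatorname{diag}(1+\eta,1,\dots,1)$, where $\eta=1/(2\sqrt N)$. Given the features, the labels have the same law in both models. Even with $2N$ samples, the KL divergence is at most $N\eta^2/2=1/8$, so the total variation distance is at most $1/4$.

The two targets $c_1\beta=2\beta/\sqrt{\pi\Sigma_{11}}$ differ by order $\eta$. In one of the models, the error is therefore $\gtrsim N^{-1/2}$ with probability at least $3/8$. Taking the larger of the two terms proves (c).

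**Part (d).** Take $2f-1=\operatorname{sign}$ and $\beta$ uniform on the unit sphere. Let $\beta'$ be its reflection across the span of $X_1,\dots,X_N$. Then $(\beta,\mathcal D)$ and $(\beta',\mathcal D)$ have the same law. The span has dimension at most $d/2$, so $\|\beta-\beta'\|\ge\sqrt2$ with probability at least $1/2$. Hence $\rho(\tilde\beta)\ge1/\sqrt2$ with probability at least $1/4$, and (6) handles the other loss.

**Smoothing.** Set $f$ to $0$ below $-j$ and to $1$ above $j$, and convolve it with $\mathcal N(0,1/j)$. The resulting link satisfies the assumptions of [1]. As $j\to\infty$, it converges to $f$ almost everywhere and at zero. For fixed $N$ and $M$, the law of the data then converges in total variation, and $\kappa$ and $c_1\beta$ converge too.

This convergence is uniform over each family above, since each is finite or rotation invariant. All our models have $\kappa>\kappa_0$, and all our probabilities are at least $1/4$. The claims therefore hold for large $j$, with a smaller $c$. ∎

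## 8. Conclusion

Comparisons can replace most of the samples in rank regression, even when the link is unknown. At constant signal strength, accuracy $\epsilon$ in direction takes $\Theta(d/\epsilon^2)$ comparisons, and $O(d)$ samples suffice whenever $\epsilon\ge1/d$.

Our lower bounds are worst-case over links, so particular links may allow faster rates. We do not claim that condition (2) has the best dependence on $\kappa$, or that Corollary 1 has the best dependence on $\delta$. The constants have not been optimized, and the extension to non-Gaussian features remains open.

## Appendix A. Proofs of Lemmas 5 and 6

**Lemma 5.** Given the features, the $m$ summands are i.i.d. with mean $\bar F=\frac1{n(n-1)}\sum_{i\ne j}F_{ij}$. This accounts for the first term. Moreover,
$$
\mathbb E\|\bar F-\mathbb EF\|^2=\frac1{n(n-1)}\sum_{i\ne j}\big(\mathbb E\langle F_{12},F_{ij}\rangle-\|\mathbb EF\|^2\big).
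$$
Pairs disjoint from $\{1,2\}$ contribute zero. The pairs $12$ and $21$ contribute at most $\mathbb E\|F_{12}\|^2$ each. Each of the four remaining patterns occurs $n-2$ times. The sum in the lemma equals $\mathbb E\|\mathbb E[F_{12}+F_{21}\mid X_1]\|^2\ge0$, so its coefficient $(n-2)/(n(n-1))$ may be increased to $1/n$. ∎

**Lemma 6(a).** The joint density at $(x,x')$ is at most $Ce^{-(x^2+x'^2)/6}$. By Cauchy–Schwarz, the expectation is therefore at most a constant times
$$
\Big(\int G(x)(1+|x|)e^{-x^2/6}dx\Big)^2\le\int G(x)e^{-x^2/4}dx\int G(x)(1+|x|)^2e^{-x^2/12}dx .
$$
The first factor is a constant times $\mathbb EG(t)$. The weight in the second is both bounded and integrable.

**Lemma 6(b).** Every non-decreasing $q:\mathbb R\to[-1,1]$ satisfies
$$
\int|q(x+a)-q(x)|\,dx\le2|a|.\tag{7}
$$
This gives the first claim. For the second, shift the Gaussian density, and use $|g(\gamma t)|\le|g(t)|$ and $|\sinh x|\le|x|e^{|x|}$:
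$$
\mathbb EG_R(t)=2e^{-R^2/4}\,\mathbb E[g(\gamma t)\sinh(Rt/2)]\le R\,\mathbb E[t\,g(t)e^{R|t|/2}].
$$
Let $Q$ be the probability measure with density $t\,g(t)/\kappa$ relative to $\mathcal N(0,2)$. Then $\mathbb E_Qe^{t^2/8}\le C/\kappa$. Since $R|t|/2\le KR^2/2+t^2/(8K)$, Jensen's inequality gives
$$
\mathbb EG_R(t)\le\kappa R\,e^{KR^2/2}(C/\kappa)^{1/K}.
$$
Under (2), $K\ge\max\{1,\log(1/\kappa)\}$, so the last factor is bounded. ∎

## Appendix B. Proof of Lemma 7

Let $n=\lfloor N/4\rfloor$. The matrix $(n-1)\hat\Sigma$ has the law of $Z^\top Z$ for an $(n-1)\times d$ standard Gaussian matrix $Z$. Lemma 1 gives the covariance bound.

Let $t\sim\mathcal N(0,2)$. We have $|g(t)|\le g(1)+t\,g(t)$ and $g(1)\Pr(|t|\ge1)\le\kappa$, so $\mathbb E|g(t)|\lesssim\kappa$. Apply Lemma 5 to $F=YD$. Its first two expectations are at most $2d$. If $ij$ shares one index with $12$, then Lemma 6(a) gives
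$$
\mathbb E\langle F_{12},F_{ij}\rangle=\mathbb E\big[g(\Delta_{12})g(\Delta_{ij})\big(\Delta_{12}\Delta_{ij}\pm(d-1)\big)\big]\lesssim d\kappa .
$$
If the batch has no comparisons, the squared error is $\kappa^2\le d$. Using (3) and $1/N\le\kappa$, we get
$$
\mathbb E\|\operatorname{avg}_{\mathcal P}(YD)-\kappa u\|^2\lesssim d/M+d\kappa/N\le\kappa^2\eta_0^2 .
$$
Markov's inequality gives the first displayed claim. Together with the covariance bound and $\sqrt{d/N}\lesssim\eta_0$, it yields $\|b_{\rm lin}-\kappa u\|\lesssim\kappa\eta_0$. The other claims follow from the covariance bound and (1). ∎

## Appendix C. Proof of Lemma 8

By (2) and (4), both $\eta_0$ and $\sqrt{d/N}$ are $\lesssim Ar_0/\sqrt{C_0}$. For large $C_0$, Lemma 7 therefore shows that $\|\cdot\|_{\hat\Sigma}$ and $\|\cdot\|$ agree within a factor $1.01$. It also gives, for all $x\ne0$,
$$
\|w_{\rm lin}-u\|\le r_0/10,\qquad \big\|x/\|x\|_{\hat\Sigma}-x/\|x\|\big\|\le r_0/100 .
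$$
If $\Pi$ keeps the direction of $x$, the triangle inequality gives $\rho(\Pi(x))=\rho(x)\le2r_0$. Otherwise it gives $\rho(x)\ge r_0/2\ge\rho(w_{\rm lin})=\rho(\Pi(x))$. ∎

## Appendix D. Proof of Lemma 9

We work in $\mathcal P$, with $n=\lfloor N/4\rfloor$. Let $s_i=u^\top X_i$, and let $Z$ have rows $Z_i=X_i-s_iu$. These rows are standard Gaussian on $u^\perp$ and independent of $(s,y)$. Put
$$
\tau_i=\frac2{n-1}\sum_jg(s_i-s_j),\qquad \sigma=\sqrt{N/M}+1/N,\qquad r=C_1\sigma/\kappa^4,
$$
where $C_1$ is a large absolute constant. We may assume $r\le1$, and hence $\sigma\le1$.

Given the features and a count $m\ge1$, the vector $y$ has mean $\tau$, and $\mathbb E\|y-\tau\|^2\le2n^2/m$. If $m=0$, then $\|y-\tau\|^2\le4n$. By (3), Markov's inequality and Lemma 1, with probability at least $0.99$,
$$
\|y-\tau\|\lesssim\sigma\sqrt n,\qquad \|y\|+\|s\|+\|Z\|\lesssim\sqrt n .
$$
On $\mathcal G$ we also have $\langle y,s\rangle=n\,u^\top\operatorname{avg}_{\mathcal P}(YD)\ge\kappa n/2$.

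Let $p$ be the rearrangement of $y$ that is ordered like $s$. Since $\tau$ is also ordered like $s$, the rearrangement inequality gives $\|p-\tau\|\le\|y-\tau\|$. Hence
$$
\|p-y\|\lesssim\sigma\sqrt n,\qquad 0\le L(s)=\langle p-y,s\rangle\lesssim\sigma n.\tag{8}
$$

**Most score intervals are well populated.** Define $T$ by $e^{-T^2/4}=\kappa/4$. Splitting the definition of $\kappa$ at $|t|=T$ gives $\kappa\le\frac2{\sqrt\pi}(g(T)+\kappa/4)$. Thus $g(T)\ge\kappa/2$.

Let $\eta=r/4$ and define cells $B_l=[l\eta,(l+1)\eta)$. Consider the cells contained in $[-T/2-2,T/2+2]$. Since $(T/2+2)^2/2\le T^2/4+4$, each has standard Gaussian mass at least $c_0\kappa\eta$, for an absolute $c_0>0$. Call such a cell *thin* if it contains fewer than $n_*=c_0\kappa\eta n/2$ scores.

Put $q=\lceil1/(20\eta)\rceil$. There are at most $20(T+4)q$ cells under consideration. Applying Lemma 3 to every union of $q$ of them gives
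$$
\Pr(\text{at least }q\text{ cells are thin})\le\big(20e(T+4)\,e^{-n_*/4}\big)^q\le0.005,
$$
because $n_*\gtrsim C_1\kappa^{-3}$. We may thus assume that fewer than $1/(20\eta)$ cells are thin.

**Many close pairs have separated counts.** For integers $0\le a\le T/\eta$, let $\gamma_a=g((a+1)\eta)-g(a\eta)$. Their sum $\Gamma$ is at least $\kappa/2$. By monotonicity,
$$
g(x'-z)-g(x-z)\ge\gamma_a\quad\text{for }x\in B_l,\ x'\in B_{l+3},\ z\in B_{l+1-a}.\tag{9}
$$
At least $1/(2\eta)$ indices $l$ satisfy $l\eta\in[T/2,T/2+1]$. For these indices, all cells in (9) lie in $[-T/2-2,T/2+2]$.

Discard $l$ if $B_l$ or $B_{l+3}$ is thin. Also discard it if $\sum_a\gamma_a\mathbb 1\{B_{l+1-a}\text{ is thin}\}>\Gamma/2$. Summed over $l$, the left side is at most $\Gamma/(20\eta)$. Each of the two rules therefore removes at most $1/(10\eta)$ indices. Of the remaining indices, keep those of the more frequent parity. This leaves at least $0.15/\eta$ indices, and their cells $B_l,B_{l+3}$ are all distinct.

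For each kept $l$, match $\lceil n_*\rceil$ samples in $B_l$ with as many in $B_{l+3}$. We obtain $\gtrsim\kappa n$ disjoint pairs $(i,j)$ with $0<s_j-s_i\le r$. Every summand of $\tau_j-\tau_i$ is non-negative, so (9) gives
$$
\tau_j-\tau_i\ge n_*\Gamma/n\gtrsim\kappa^2r .
$$
A pair with $p_j-p_i<(\tau_j-\tau_i)/2$ contributes $\gtrsim\kappa^4r^2$ to $\|p-\tau\|^2$. The number of such pairs is therefore $\lesssim\sigma^2n/(\kappa^4r^2)=\kappa^4n/C_1^2$. After removing them, we have a family $\mathcal E$ of disjoint pairs, determined by $(s,y)$, with
$$
|\mathcal E|\gtrsim\kappa n,\qquad 0<s_j-s_i\le r,\qquad p_j-p_i\gtrsim\kappa^2r .
$$

**Wrong directions reverse many pairs.** Given $(s,y)$, the vectors $Z_i-Z_j$, $(i,j)\in\mathcal E$, are i.i.d. $\mathcal N(0,2I)$ on $u^\perp$. We have $\Pr(\mathcal N(0,2)\ge2)>0.07$, and (2) gives $|\mathcal E|\gtrsim C_0d$. By Lemma 2, with probability at least $0.995$, every $b\perp u$ with $\|b\|=r$ satisfies $b^\top(Z_i-Z_j)\ge2r$ on at least $|\mathcal E|/20$ pairs.

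On those pairs, $v=s+Zb$ has $v_i-v_j\ge r$. Swapping $p_i$ and $p_j$ increases $\langle p,v\rangle$ by $(p_j-p_i)(v_i-v_j)$. Making all these swaps and using (8), we get
$$
L(s+Zb)-L(s)\ge\langle p-y,Zb\rangle+c\kappa^3r^2n\ge(cC_1/\kappa-C)\,\sigma rn.\tag{10}
$$

**Localization.** The point $u/\langle y,s\rangle$ is feasible for the linear program. Suppose a minimizer lies outside the open cone $\{\lambda(u+b):\lambda>0,\ b\perp u,\ \|b\|<r\}$. The segment between these two points meets the boundary of the cone at a feasible, hence nonzero, point $\lambda(u+b)$, with $\lambda>0$ and $\|b\|=r$.

Convexity and homogeneity give $\lambda L(s+Zb)\le L(s)/\langle y,s\rangle$. Feasibility gives $1/\lambda=\langle y,s+Zb\rangle$. Therefore
$$
L(s+Zb)-L(s)\le L(s)\frac{|\langle y,Zb\rangle|}{\langle y,s\rangle}\lesssim\frac{\sigma rn}\kappa .
$$
For large $C_1$, this contradicts (10). Every minimizer thus lies in the cone and has $\rho\le r$. The events excluded from $\mathcal G$ have total probability at most $0.02$. ∎

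## Appendix E. Proof of Lemma 10

Drop the index $k$ from $n_k,m_k,m_k',\mathcal R_k,\mathcal T_k$, and write $w=w_{k-1}$. By Lemma 8, $\rho(w_k)^2\le4/(A^2K)$. This proves the claim if $\min\{m,m'\}<A^2K/\kappa^2$, so assume the opposite. For large $C_0$, condition (2) and $n\ge N/(32K)$ give
$$
\kappa n\ge A^2d,\qquad n\ge K.\tag{11}
$$

**Coordinates.** Let $v=w/\|w\|$ and $P=I-vv^\top$. Write $u=v\cos\alpha+u'\sin\alpha$, where $u'\perp v$ is a unit vector and $\alpha$ is the angle between $u$ and $v$. Put $\theta=\tan\alpha$. Lemma 8 gives $\theta\le2\rho(w)\le4r_0$.

For a comparison, let $t=v^\top D$ and $\zeta=u'^\top D$. These are independent $\mathcal N(0,2)$ variables, and $\Delta=u^\top D=(t+\theta\zeta)\cos\alpha$. We regard $\psi$ and $\hat g$ as functions of $t$. Their bins have width $h=h_k/\|w\|$, which by Lemma 7 and (11) satisfies
$$
h\asymp\frac A\kappa\Big(\frac1{n^2}+\frac1m\Big),\qquad h\lesssim\frac{\min\{\kappa,1/K\}}A.\tag{12}
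$$

**Moments of the residual.** For distinct $i,j\in\mathcal T$, put $\xi_{ij}=\psi(t_{ij})(g(\Delta_{ij})-\hat g(t_{ij}))$. Let $\{i,j\}\ne\{1,2\}$ and $\omega\in\{1,\ \zeta_{12}\zeta_{ij},\ t_{12}t_{ij}\}$. We claim that
$$
|\mathbb E[\xi_{12}\xi_{ij}\omega]|\lesssim\kappa(\theta+h)^2+\frac A{\kappa m},\tag{13}
$$
$$
\mathbb E[\xi_{12}^2(1+\zeta_{12}^2)]\lesssim\kappa(\theta+h)+\frac{n^2}m,\qquad
\mathbb E[\xi_{12}^2t_{12}^2]\lesssim\theta+h+\frac{n^2}m.\tag{14}
$$
Define $\bar g$ like $\hat g$, with each label of $\mathcal R$ replaced by its conditional mean $g(\Delta)$. Write
$$
\xi_{ij}=\xi_{ij}'-\nu(t_{ij}),\qquad \xi'_{ij}=\psi(t_{ij})\big(g(\Delta_{ij})-\bar g(t_{ij})\big),\qquad \nu=\psi\,(\hat g-\bar g).
$$
Given all features and pairs, $\nu$ is centered. The cross terms in (13) and (14) therefore vanish, and we can treat $\nu$ and $\xi'$ separately.

*The term $\nu$.* Its values in different bins are uncorrelated. Given the features of $\mathcal R$, the count $B$ of a bin is either identically zero or binomial with mean at least $m/n^2$. By Lemma 3, for every $x$,
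$$
\mathbb E\nu(x)^2\le\mathbb E[\mathbb 1_{B>0}/B]\le\min\{1,2n^2/m\}.
$$
Since $\nu$ is independent of $\mathcal T$, this gives its contribution to (14). Its contribution to (13) is at most
$$
\min\{1,2n^2/m\}\ \mathbb E\big[|\omega|\mathbb 1\{|t_{12}-t_{ij}|\le h\}\big]\lesssim h\min\{1,n^2/m\}\lesssim A/(\kappa m).
$$
Here we used that $t_{12}$ and $t_{ij}$ have correlation $0$ or $\pm1/2$, and then (12).

*The term $\xi'$.* Condition on the $v$-coordinates of both batches and on the pairs of $\mathcal R$. This fixes the contents of every bin, and the $u'$-coordinates remain i.i.d. standard Gaussian. If either relevant bin is empty, then $\xi'_{12}\xi'_{ij}=0$. Otherwise $\xi'_{12}\xi'_{ij}$ is the average of
$$
\big(g(\Delta_{12})-g(\Delta_a)\big)\big(g(\Delta_{ij})-g(\Delta_b)\big)
$$
over comparisons $a,b$ of $\mathcal R$ in the bins of $t_{12}$ and $t_{ij}$.

Each such product involves at most eight samples. Pad them to exactly eight, and let $W$ be twice the largest absolute value of their $u'$-coordinates. The conditional law of $W$ is always the same, however the pairs overlap. Put $R=h+\theta W$, and take $G_R$ from Lemma 6(b) with $\gamma=\cos\alpha$. By monotonicity, the product is at most $G_R(t_{12})G_R(t_{ij})$ in absolute value. Also $|\zeta_{12}\zeta_{ij}|\le W^2$.

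Taking $W$ independent of $(t_{12},t_{ij})$ and applying Lemma 6, we obtain
$$
\begin{aligned}
\mathbb E|\xi'_{12}\xi'_{ij}\omega|
&\le\mathbb E\big[(1+W^2)(1+|t_{12}t_{ij}|)\,G_R(t_{12})G_R(t_{ij})\big]\\
&\lesssim\kappa\,\mathbb E\big[(1+W^2)R^2e^{KR^2/2}\big]\lesssim\kappa(\theta+h)^2 .
\end{aligned}
$$
The last step uses $Kh^2\lesssim1$, $K\theta^2\le16/A^2$ and the Gaussian tail of $W$. The same argument with one factor, together with $\xi_{12}'^2\le2|\xi'_{12}|$, gives
$$
\mathbb E[\xi_{12}'^2(1+\zeta_{12}^2)]\lesssim\mathbb E[(1+W^2)G_R(t)]\lesssim\kappa(\theta+h),\qquad
\mathbb E[\xi_{12}'^2t_{12}^2]\lesssim\mathbb E\int G_R\lesssim\theta+h .
$$
This proves (13) and (14).

**Mean of the update.** Put $\chi(t)=\mathbb E[g(\Delta)\zeta\mid t]$. Since $\zeta$ is centered,
$$
\chi(t)=\mathbb E_\zeta\big[\zeta\,\big(g((t+\theta\zeta)\cos\alpha)-g(t\cos\alpha)\big)\big]\ge0 .
$$
We have $\mathbb E\chi(t)=u'^\top\mathbb E[YD]=\kappa\sin\alpha$, and (7) gives $\int\chi\le4\theta$. As $PD$ is centered and independent of $t$,
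$$
\mathbb E[PS\mid\mathcal R]=(\kappa\sin\alpha-U)\,u',\qquad U=\int(1-\psi)\,\chi\,\varphi\ \in[0,\kappa\theta],
$$
where $\varphi$ is the $\mathcal N(0,2)$ density. Thus $U$ is the signal lost to empty bins.

Fix a bin of $\varphi$-mass $p_0$, and let $q_0$ be the probability that it is empty. Apply Lemma 5 in $\mathcal R$ to the indicator of this bin. Each overlap term is $\lesssim p_0h$, because the conditional density of $t_{ij}$ given $t_{12}$ is bounded. Chebyshev's inequality gives
$$
q_0p_0\lesssim1/m+1/n^2+h/n .
$$
Since $\varphi$ is $1$-Lipschitz, $\varphi\le p_0/h+h$ on the bin. By (11) and (12), $q_0\varphi\lesssim\kappa/A$ there. Consequently
$$
\mathbb EU^2\le\kappa\theta\,\mathbb EU\lesssim\kappa\theta\,\frac\kappa A\int\chi\lesssim\frac{\kappa^2\theta^2}A.\tag{15}
$$

**Variance of the update.** Given $\mathcal R$, apply Lemma 5 in $\mathcal T$ to $F=\psi(t)(Y-\hat g(t))PD$, and then average over $\mathcal R$. We have $\mathbb E\|F\|^2\le8d$. The residuals are independent of all coordinates orthogonal to $v$ and $u'$. Therefore
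$$
\mathbb E\|F_{12}\|^2=\mathbb E\big[\xi_{12}^2(\zeta_{12}^2+2(d-2))\big],\qquad
\mathbb E\langle F_{12},F_{ij}\rangle=\mathbb E\big[\xi_{12}\xi_{ij}(\zeta_{12}\zeta_{ij}\pm(d-2))\big]
$$
when $ij$ shares one index with $12$. By (13), (14) and $A/(\kappa n)\le1$,
$$
\mathbb E\big\|PS-\mathbb E[PS\mid\mathcal R]\big\|^2\lesssim V:=\frac dm+\frac d{m'}+\frac{d\kappa(\theta+h)}{n^2}+\frac{d\kappa(\theta+h)^2}n.\tag{16}
$$

For the component along $v$, note that $\mathbb E(\mathbb E[v^\top S\mid\mathcal R])^2=\mathbb E[\xi_{12}\xi_{34}t_{12}t_{34}]$. Lemma 5, (13) and (14) then give
$$
\frac dN\,\mathbb E(v^\top S)^2\lesssim\frac dN\Big(\frac1{m'}+\frac{\theta+h}{n^2}+\kappa(\theta+h)^2+\frac A{\kappa m}\Big)\lesssim V,\tag{17}
$$
where we used $d/N\le d/n\le\kappa/A^2$.

We now simplify $V$. By (11), (12) and the AM–GM inequality,
$$
\frac{d\kappa\theta^2}n\le\frac{\kappa^2\theta^2}A,\qquad
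\frac{d\kappa\theta}{n^2}\le\frac{\kappa^2\theta^2}A+\frac{Ad^2}{n^4},\qquad
\frac{d\kappa h}{n^2}+\frac{d\kappa h^2}n\lesssim A^2\Big(\frac dm+\frac d{n^4}\Big).
$$
Hence
$$
V\lesssim\kappa^2\theta^2/A+A^2V_0,\qquad V_0=d/m+d/m'+d^2/n^4.\tag{18}
$$

**Contraction.** Let $\hat P=\hat\Sigma^{-1}-ww^\top$. Since $\|w\|_{\hat\Sigma}=1$, Lemma 7 gives $\|\hat P-P\|\lesssim\sqrt{d/N}$. Define
$$
E=\hat PS-\kappa\sin\alpha\,u'=\hat P(PS-\kappa\sin\alpha\,u')+(\hat P-P)\big(\kappa\sin\alpha\,u'+(v^\top S)v\big).
$$
By (15)–(18), $\mathbb E\|E\|^2\lesssim\kappa^2\theta^2/A+A^2V_0$.

The vector passed to the safeguard is $x=w+\hat\kappa^{-1}\hat PS$. It satisfies
$$
x-\frac{\|w\|}{\cos\alpha}\,u=\Big(\frac{\kappa\cos\alpha}{\hat\kappa}-\|w\|\Big)\theta u'+\frac E{\hat\kappa}.
$$
By Lemma 7, (4) and $\theta\le4r_0$, the coefficient in parentheses is $O(1/A)$. Inequality (1) and Lemma 8 now give
$$
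\mathbb E\rho(w_k)^2\le\mathbb E\rho(x)^2\le\frac CA\rho(w)^2+\frac{CA^2}{\kappa^2}V_0 .
$$
Choosing $A\ge32C$ completes the proof. ∎
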